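\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{A Short Proof of the Genericity of Linear\\ MSRD Codes over Large Extension Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ott, Puchinger, and Bossert proved that a random systematic generator matrix over $\mathbb{F}_{q^m}$ generates a maximum sum-rank distance code with probability at least $1-Kq^{-m}$, for explicit constants $K$ that do not depend on $m$. We give a short proof that uses only the rank--nullity theorem and a union bound. It divides their constants by the code dimension, and it yields the smallest $K$ that is valid for all $m$. Their second constant is printed with an extra factor that makes the bound false in general, and we prove the corrected version. The same union bound gives their simplified Gilbert--Varshamov bound. We also include a short proof of their simplified sphere-packing bound.
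\end{abstract}

\section{Introduction}

The sum-rank weight of a vector is obtained by cutting it into $\ell$ blocks of length $\eta$ and adding the ranks of the blocks. The resulting metric arose in multi-shot network coding \cite{NU} and contains the Hamming metric ($\eta=1$) and the rank metric ($\ell=1$) as special cases. We refer to \cite{MSK} for constructions and applications, and to \cite{BGR} for bounds on the code parameters. Codes that meet the Singleton bound \cite{MP18} are called maximum sum-rank distance (MSRD) codes.

Ott, Puchinger, and Bossert \cite{OPB} showed that MSRD codes are generic over large extension fields. Let $p$ be the probability that $[\bm I_k\mid\bm X]$ generates an MSRD code of length $n=\ell\eta$, where $\bm X$ is a uniformly random matrix over $\mathbb{F}_{q^m}$. By \cite[Theorem~9]{OPB},
\begin{equation}\label{eq:old1}
1-p\le k\tbinom{k+\ell-1}{\ell-1}q^{\eta k-m}.
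\end{equation}
With $\gamma_q:=\prod_{i\ge1}(1-q^{-i})^{-1}$, the argument for \cite[Theorem~10]{OPB} gives
\begin{equation}\label{eq:old2}
1-p\le k\tbinom{k+\ell-1}{\ell-1}\gamma_q^{\ell}\,q^{k(\eta-\frac{k}{\ell})-m}.
\end{equation}
That theorem is printed with a further factor $q^{-\ell/4}$, with which it is false in general (see Remark~\ref{rem:false}).

Two methods are known for results of this kind. The one in \cite{OPB} follows the work of Neri et al.\ \cite{NHRR} in the rank metric. It characterizes MSRD codes by the non-vanishing of a family of determinants, bounds their degrees, and applies the Schwartz--Zippel lemma to their product. The other is the first-moment method for uniformly random codes, see Byrne and Ravagnani \cite{BR}, Gruica et al.\ \cite[Corollary~2.4]{GHRW}, and Theorem~11 in the revised version of \cite{OPB}. It reduces the problem to the volume of a ball. This volume is then estimated by counting the matrices of each rank and summing over weight decompositions and radii \cite{PRR} (see \cite{SJB} for refinements).

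In this paper, we give a first-moment proof that needs no ball volumes, no determinantal criterion, and no polynomials. A word of low weight satisfies many linear equations over $\Fq$, each involving a single block, and we take a union bound over these systems of equations. Their solution spaces are the support spaces of Mart\'inez-Pe\~nas \cite{MP19}, and Gruica and Ravagnani \cite{GR} used such spaces for density questions in the rank metric. The step that we add is to choose the system so that it determines the first nonzero position of the word. Scaling that entry to $1$ then saves exactly a factor $q^m$.

This proves \eqref{eq:old1} and \eqref{eq:old2} without the leading factor $k$ (Theorem~\ref{thm:main}). A separate argument shows that the constant delivered by the union bound is optimal as $m\to\infty$ (Theorem~\ref{thm:sharp}). Furthermore, we obtain slightly stronger forms of the simplified and asymptotic Gilbert--Varshamov (GV) and sphere-packing (SP) bounds of \cite{OPB}. None of our proofs relies on a result of the cited papers.

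\section{Preliminaries}

Let $q$ be a prime power, let $m,\ell,\eta$ be positive integers, and put $Q:=q^m$, $n:=\ell\eta$, and $\mu:=\min\{m,\eta\}$. A vector $\bm x=[\bm x_1|\dots|\bm x_\ell]\in\FQ^n$ has blocks $\bm x_i\in\FQ^\eta$ and entries $x_1,\dots,x_n$. The unit vectors are $\bm e_1,\dots,\bm e_n$.

\begin{definition}
The \emph{rank} of a block is the dimension of the $\Fq$-span of its entries. The \emph{sum-rank weight} $\wt(\bm x)$ is the sum of the ranks of the blocks of $\bm x$. A linear $[n,k]$ code $\Code$ is a $k$-dimensional $\FQ$-subspace of $\FQ^n$, and its minimum distance $d(\Code)$ is the least weight of a nonzero codeword.
\end{definition}

The weight is invariant under multiplication by nonzero scalars. Every linear $[n,k]$ code has a nonzero word that starts with $k-1$ zeros, so $d(\Code)\le n-k+1$. The code is \emph{MSRD} if equality holds.\footnote{The revised version of \cite{OPB} uses a Singleton bound that can be sharper when $m<\eta$. A code with $d(\Code)=n-k+1$ is MSRD in that sense as well, and the two notions agree for $m\ge\eta$.}

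\begin{definition}
A \emph{check} is a vector $\bm a\in\Fq^n$ that vanishes outside one block. A vector $\bm x\in\FQ^n$ \emph{satisfies} it if $\bm x\bm a^\top=0$. We denote by $\V_s$ the set of $s$-dimensional subspaces of $\Fq^n$ that are spanned by checks, and we put $N_s:=|\V_s|$.
\end{definition}

The elements of $\V_s$ are the products $V_1\times\dots\times V_\ell$ of subspaces of $\Fq^\eta$ whose dimensions add up to $s$. In particular, $N_s$ does not depend on $m$. For $V\in\V_s$, the solution space
\[
Z(V):=\{\bm x\in\FQ^n\mid \bm x\bm a^\top=0\text{ for all }\bm a\in V\}
\]
has dimension $n-s$ over $\FQ$. The rank of a block $\bm x_i$ is the rank of the $\Fq$-linear map $\Fq^\eta\to\FQ$, $\bm a\mapsto\bm x_i\bm a^\top$. Hence, by the rank--nullity theorem,
\begin{equation}\label{eq:null}
\dim\langle\text{checks satisfied by }\bm x\rangle=n-\wt(\bm x).
\end{equation}

\section{Genericity Results}

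In this section, $1\le k<n$, and $\Code$ is the row space of $[\bm I_k\mid\bm X]$, where the entries of $\bm X\in\FQ^{k\times(n-k)}$ are independent and uniform. (For $k=n$, the code is always MSRD.) We first prove the main theorem, then show that its constant is optimal, and end with a numerical comparison.

\subsection{Probability that Random Codes are MSRD}

\begin{lemma}\label{lem:union}
For $k\le s<n$, we have
\[
P\big(d(\Code)\le n-s\big)\le (N_s-1)\,Q^{k-s-1}.
\]
\end{lemma}

\begin{IEEEproof}
For $V\in\V_s$, let $j(V)$ be the first position at which $Z(V)$ is not identically zero. The set
\[
S_V:=\{\bm x\in Z(V)\mid x_{j(V)}=1\}
\]
has $Q^{n-s-1}$ elements.

Suppose that $\bm c\ne\bm0$ is a codeword of weight at most $n-s$. Scale it so that its first nonzero entry is $c_j=1$. Since the generator matrix is systematic, $j\le k\le s$. The word $\bm c$ satisfies the checks $\bm e_1,\dots,\bm e_{j-1}$, and by \eqref{eq:null} we can extend these to $s$ linearly independent checks satisfied by $\bm c$. Their span $V$ has $j(V)=j$, so $\bm c\in S_V$. As $c_j\ne0$, it differs from $V_0:=\langle\bm e_1,\dots,\bm e_s\rangle$.

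Thus $\Code$ contains one of the at most $(N_s-1)Q^{n-s-1}$ vectors in $\bigcup_{V\ne V_0}S_V$. A fixed nonzero vector $[\bm u\mid\bm v]$, with $\bm u\in\FQ^k$, lies in $\Code$ if and only if $\bm u\bm X=\bm v$. This has probability $Q^{k-n}$ if $\bm u\ne\bm0$, and probability $0$ otherwise. The union bound gives the claim.
\end{IEEEproof}

It remains to estimate $N_s$. The two estimates below are those of \cite[Lemmas~4 and~5]{OPB}, here obtained from one count.

\begin{lemma}\label{lem:count}
For $0\le s\le n$, we have
\[
N_s\le\tbinom{s+\ell-1}{\ell-1}q^{\eta s}\min\big\{1,\gamma_q^\ell q^{-s^2/\ell}\big\}.
\]
\end{lemma}

\begin{IEEEproof}
Describe $V_1\times\dots\times V_\ell$ by the dimensions $s_1,\dots,s_\ell$ and an ordered basis of each $V_i$. There are at most $\binom{s+\ell-1}{\ell-1}q^{\eta s}$ such descriptions. Each space has at least one. More precisely, it has
\[
\prod_{i=1}^{\ell}\prod_{h=0}^{s_i-1}(q^{s_i}-q^h)\ge\gamma_q^{-\ell}q^{\sum_i s_i^2}\ge\gamma_q^{-\ell}q^{s^2/\ell}
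\]
descriptions, where the last step is the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For $1\le k<n$, the probability $p$ that $\Code$ is MSRD satisfies
\begin{align*}
1-p&\le(N_k-1)\,q^{-m}\\
&\le\tbinom{k+\ell-1}{\ell-1}q^{\eta k-m}\min\big\{1,\gamma_q^\ell q^{-k^2/\ell}\big\}.
\end{align*}
In particular, \eqref{eq:old1} and \eqref{eq:old2} hold, and $p\to1$ as $m\to\infty$ for fixed $q,\ell,\eta,k$.
\end{theorem}

\begin{IEEEproof}
Take $s=k$ in Lemmas~\ref{lem:union} and~\ref{lem:count}.
\end{IEEEproof}

\subsection{Optimality of the Constant}

The proof of the genericity theorem is complete at this point. We now show that it loses nothing to first order in $q^{-m}$.

\begin{theorem}\label{thm:sharp}
Let $1\le k<n$ and $K:=N_k-1$. Then
\[
Kq^{-m}-K^2q^{-2m}\le1-p\le Kq^{-m}.
\]
Hence, for fixed $q,\ell,\eta,k$, a bound $1-p\le K'q^{-m}$ holds for all $m$ if and only if $K'\ge K$.
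\end{theorem}

\begin{IEEEproof}
Only the lower bound needs a proof. We use the notation of Lemma~\ref{lem:union} with $s=k$ and put $S:=\bigcup_{V\ne V_0}S_V$. By \eqref{eq:null}, all vectors in $S$ have weight at most $n-k$.

For distinct $V,V'\in\V_k$, the space $Z(V)\cap Z(V')=Z(V+V')$ has dimension at most $n-k-1$. This has two consequences. First, $|S_V\cap S_{V'}|\le Q^{n-k-2}$, so $\lambda:=|S|\,Q^{k-n}$ satisfies
\[
K/Q-K^2/(2Q^2)\le\lambda\le K/Q.
\]
Second, $Z(V)\not\subseteq Z(V_0)$ for $V\ne V_0$, so $j(V)\le k$. Thus every $[\bm u\mid\bm v]\in S$ has $\bm u\ne\bm0$ and lies in $\Code$ with probability exactly $Q^{k-n}$.

Distinct vectors $[\bm u\mid\bm v]$ and $[\bm u'\mid\bm v']$ in $S$ are linearly independent, as both have leading entry $1$. If $\bm u,\bm u'$ are linearly dependent, the two vectors therefore cannot both lie in $\Code$. Otherwise $\bm u\bm X$ and $\bm u'\bm X$ are independent and uniform, and both vectors lie in $\Code$ with probability $Q^{2(k-n)}$. Bonferroni's inequality gives
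\[
1-p\ge P(\Code\cap S\ne\emptyset)\ge\lambda-\lambda^2/2\ge K/Q-K^2/Q^2.
\]
The last claim follows by letting $m\to\infty$.
\end{IEEEproof}

\begin{remark}\label{rem:false}
The printed form of \cite[Theorem~10]{OPB} is \eqref{eq:old2} with the right-hand side multiplied by $q^{-\ell/4}$. This factor does not occur in \cite[Lemma~5]{OPB}, from which that theorem is deduced. For a counterexample, take $\ell=k=1$ and $\eta=2$. The matrix $[1\mid x]$ fails to generate an MSRD code exactly when $x\in\Fq$, so $1-p=q^{1-m}$. The printed bound is $\gamma_q q^{3/4-m}$, which is smaller whenever $\gamma_q<q^{1/4}$. This happens for $q=16$, since $\gamma_{16}^{-1}\ge1-\sum_{i\ge1}16^{-i}=14/15$.

By Theorem~\ref{thm:sharp}, for every choice of $q,\ell,\eta,k$ for which the printed bound is true for all $m$, it is implied by Theorem~\ref{thm:main}. This is the case, for instance, if $q^{\ell/4}\le k$.
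\end{remark}

\subsection{Numerical Comparison}

Table~\ref{tab:const} lists the coefficient of $q^{-m}$ in each bound for a small example, from the rank metric ($\ell=1$) to the Hamming metric ($\ell=4$). As observed in \cite{OPB}, neither of the two earlier bounds dominates the other. The closed form in Theorem~\ref{thm:main} is smaller than the better of them by the factor $k$.

\begin{table}[ht]
\centering
\caption{Coefficient of $q^{-m}$ for $q=2$, $n=4$, $k=2$ (rounded)}
\label{tab:const}
\begin{tabular}{ccccc}
\toprule
$\ell$ & Bound \eqref{eq:old1} & Bound \eqref{eq:old2} & Closed form & $N_k-1$\\
\midrule
1 & 512 & 110.8 & 55.4 & 34\\
2 & 96 & 287.8 & 48 & 10\\
4 & 80 & 5751.0 & 40 & 5\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds in the Sum-Rank Metric}

In this section, we treat the simplified and asymptotic bounds of \cite[Theorems~4--7]{OPB}. We write $\Vol(t)$ for the number of vectors of weight at most $t$.

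\subsection{Simplified Bounds}

In \cite{OPB}, the simplified GV bound is derived from a greedy construction and an upper estimate for $\Vol(t)$. Lemma~\ref{lem:union} replaces both. It also removes a factor $d-1$ from the hypothesis of \cite[Theorem~6]{OPB}.

\begin{theorem}[Simplified GV Bound]\label{thm:GV}
Let $k\ge1$, $2\le d\le n$, and $t:=d-1$. If
\[
q^{m(k-1)}\tbinom{t+\ell-1}{\ell-1}\gamma_q^\ell\,q^{t(m+\eta-\frac t\ell)}\le q^{mn},
\]
then there is a linear $[n,k]$ code of minimum distance at least~$d$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:count}, the hypothesis gives $N_tQ^{k+t-1}\le Q^n$. Since $N_t\ge\binom nt>1$, it follows that $k\le n-t$. Taking orthogonal complements in each block shows $N_{n-t}=N_t$. Lemma~\ref{lem:union} with $s=n-t$ now yields
\[
P\big(d(\Code)\le t\big)\le(N_t-1)\,Q^{k+t-1-n}<1,
\]
so some choice of $\bm X$ gives $d(\Code)\ge d$.
\end{IEEEproof}

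For the SP bound, we apply to each block a construction that Gadouleau and Yan \cite{GY} used for rank-metric balls. This avoids counting the matrices of a given rank, and it removes a factor $\gamma_q^{-\ell}$ from the left-hand side of \cite[Theorem~4]{OPB}.\footnote{In the first version of \cite{OPB}, the inequality sign in that theorem is reversed by a misprint.}

\begin{theorem}[Simplified SP Bound]\label{thm:SP}
Let $k\ge1$, let a linear $[n,k]$ code have minimum distance $d$, and put $t:=\lfloor\frac{d-1}2\rfloor$. Then
\[
q^{mk}\,q^{t(m+\eta-\frac t\ell)-\frac\ell4}\le q^{mn}.
\]
\end{theorem}

\begin{IEEEproof}
Write $t=t_1+\dots+t_\ell$ with $t_i\in\{\lfloor t/\ell\rfloor,\lceil t/\ell\rceil\}$. Then $t_i\le\mu$, because $t<d\le\mu\ell$. If $\theta$ is the fractional part of $t/\ell$, then
\[
\textstyle\sum_i t_i^2=\frac{t^2}{\ell}+\ell\theta(1-\theta)\le\frac{t^2}{\ell}+\frac\ell4.
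\]
In block $i$, choose the first $t_i$ entries freely, fix a $t_i$-dimensional $\Fq$-subspace of $\FQ$ that contains them, and choose the other entries in this subspace. This produces $q^{t_i(m+\eta-t_i)}$ distinct blocks of rank at most $t_i$. Hence $\Vol(t)\ge q^{t(m+\eta-t/\ell)-\ell/4}$. The balls of radius $t$ around the $q^{mk}$ codewords are disjoint, which proves the claim.
\end{IEEEproof}

\subsection{Asymptotic Bounds}

We put $R:=k/n$, $\delta:=d/n$, and $\varphi(x):=(1-x)(1-\frac\eta m x)$.

\begin{theorem}[Asymptotic Bounds]\label{thm:asy}
Let $k\ge1$.
\begin{itemize}
\item[(i)] Every linear $[n,k]$ code of minimum distance $d$ satisfies
\[
R\le\varphi\big(\tfrac\delta2-\tfrac1n\big)+\tfrac1{4\eta m}.
\]
\item[(ii)] For $2\le d\le n$, a linear $[n,k]$ code of minimum distance at least $d$ exists if
\[
R\le\varphi\big(\delta-\tfrac1n\big)+\frac1n-\frac{\log_q\binom{\ell+d-2}{\ell-1}}{mn}-\frac{\log_q\gamma_q}{\eta m}.
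\]
\end{itemize}
If $\xi>0$ is fixed, $m=\xi\eta\to\infty$, and $d/n\to\delta_0$, then the right-hand sides tend to $(1-\frac{\delta_0}2)(1-\frac{\delta_0}{2\xi})$ and $(1-\delta_0)(1-\frac{\delta_0}\xi)$, respectively, however $\ell$ varies.
\end{theorem}

\begin{IEEEproof}
Take logarithms in Theorems~\ref{thm:SP} and~\ref{thm:GV}, and use $t(m+\eta-\frac t\ell)=mn\big(1-\varphi(\frac tn)\big)$. For (i), note that $\frac\delta2-\frac1n\le\frac tn\le\frac\mu\eta$ and that $\varphi$ decreases on $(-\infty,\frac\mu\eta]$. The limits follow from $n\ge\eta\to\infty$, $\binom{\ell+d-2}{\ell-1}\le2^{2n}$, and $\gamma_q<4$.
\end{IEEEproof}

Expanding $\varphi$ shows that (i) implies the rate bound in \cite[Theorem~5]{OPB}, and that the hypothesis of \cite[Theorem~7]{OPB} implies that of (ii).

\begin{remark}
The remaining genericity result, \cite[Theorem~8]{OPB}, is the classical union bound, which we recall for completeness. A fixed nonzero vector lies in a uniformly random linear $[n,k]$ code with probability $\frac{Q^k-1}{Q^n-1}\le Q^{k-n}$. Hence, if $k\le n(1-\epsilon)-\log_Q\Vol(d-1)$ for some $\epsilon>0$, the minimum distance is less than $d$ with probability at most $\Vol(d-1)\,Q^{k-n}\le q^{-\epsilon mn}$.
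\end{remark}

\end{document}
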